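# Censored varying coefficient models with more smoothing variables than observations: the exact pointwise rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a varying coefficient model with a fixed number $d$ of smoothing variables and a randomly censored response, smooth backfitting estimates each coefficient at the one-dimensional rate. We determine how much of this survives when $d$ is at least the sample size $n$. We assume a bounded response transformation, coefficients of Hölder smoothness $s\ge1$, uniform moment and marginal density bounds, and covariates whose support is a product set. The covariate law is unknown and no sparsity is imposed. For $d\ge n$, the minimax rate in probability for one coefficient at one point is, up to constants,
$$\min\Big\{1,\ \Big(\frac{\sqrt{\log d}}{n}\Big)^{s/(2s+2)}+\Big(\frac{\log d}{n}\Big)^{s/(2s+1)}\Big\}.$$
For polynomial $d\ge n$, the exponent is that of two-dimensional regression. The rate is attained by a weighted sum of synthetic responses. Without the support condition, uniformly consistent estimation is impossible once $d$ exceeds a constant multiple of $n^2$.

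**Keywords:** Curse of dimensionality, minimax lower bound, random right censoring, synthetic data, varying coefficient model

**AMS subject classifications:** 62G08; 62C20; 62N01

## 1 Introduction and model

Structured regression models are used because their components can be estimated more accurately than a general function of many variables. One example is the varying coefficient model
$$E(\phi(Y)\mid \mathbf X,\mathbf Z)=Z_1\alpha_1(X_1)+\cdots+Z_d\alpha_d(X_d),\tag{1}$$
in which each coefficient has its own smoothing variable. Yang, El Ghouch and Van Keilegom [2013] studied (1) for a right censored $Y$ and a known bounded $\phi$. They applied the smooth backfitting method of Mammen et al. [1999] and Lee et al. [2012] to the synthetic responses of Koul et al. [1981]. For fixed $d$ and twice continuously differentiable coefficients, their estimator converges at the rate $n^{-2/5}$, as it would if the other coefficients were known.

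This paper asks how far that freedom from the dimension extends. Our starting point is the boundedness of $\phi$, which Yang et al. impose to handle censoring. Because the smoothing variables are different, they can be moved separately to the points where the $|\alpha_j|$ are largest. On a product support, boundedness then forces $\sum_j\sup|\alpha_j|$ to be bounded independently of $d$. The sum of the smoothness norms need not be bounded, and every coefficient may be nonzero.

We show that this constraint suffices to estimate $\alpha_1(x_0)$ when $d\ge n$, and we find the exact rate. For twice differentiable coefficients and $\log d\le n$, it is
$$\Big(\frac{\sqrt{\log d}}{n}\Big)^{1/3}+\Big(\frac{\log d}{n}\Big)^{2/5}.$$
Thus no method retains the rate $n^{-2/5}$. On the other hand, the loss stops at one extra dimension, however large the power of $n$ that $d$ is.

The closest earlier results concern additive models. Wahl [2014] obtained oracle bounds for one component when the number of components grows but stays below $n$. Gregory et al. [2021] allow $d>n$, with sparsity of both the regression function and the projections of the first covariate on the others. Guo and Zhang [2019] use a known or parametric conditional law for the covariate of interest. For the whole regression function, Yuan and Zhou [2016] and Tan and Zhang [2019] give rates under summability of the smoothness norms. Ferrere et al. [2026] treat unknown dependent designs, with squared risks that grow linearly in $d$. Global boundedness was assumed by Koltchinskii and Yuan [2010], and Raskutti et al. [2012] pointed out that it is a strong restriction in high dimension.

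In linear regression, an $\ell_1$ bound on the coefficients can be exploited through balancing weights such as those of Javanmard and Montanari [2014]. Lower bounds with unknown design are given by Cai and Guo [2017] and Bradic et al. [2022]. The second term of our rate is the localized analogue of the linear-model error $\sqrt{\log d/n}$. To our knowledge, the two-dimensional term and the matching bounds are new, also for uncensored data.

Section 2 states the assumptions. Section 3 constructs the estimator and gives the upper bound. Section 4 contains the lower bounds, and Section 5 a discussion. All proofs are in the Appendix.

## 2 Transformation of data and assumptions

Let $\mathbf U=(\mathbf X,\mathbf Z)$, and let $C$ be a censoring variable with distribution function $G$. The data are $n$ independent copies of $(T,\delta,\mathbf U)$, where $T=Y\wedge C$ and $\delta=I(Y\le C)$. Fix $s\ge1$, $\Lambda\ge20$, $x_0\in[0,1]$ and $\gamma\in(0,1/4]$, and let $d\ge2$. The first assumptions are those of Yang et al. [2013], with a normalization of $\phi$.

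**Assumption A**

(A1) $Y$ is independent of $C$.

(A2) $P(Y\le C\mid\mathbf U,Y)=P(Y\le C\mid Y)$.

(A3) $|\phi|\le\Lambda$, $\phi=0$ on $(\tau_0,\infty)$, and $\phi(y_0)=1$ for some $y_0$.

**Assumption D**

(D1) $G$ is continuous and $P(T>\tau_0)\ge1/\Lambda$.

(D2) Almost surely, for all $\mathbf a\in\mathbb R^d$,
$$E((\mathbf a^\top\mathbf Z)^2\mid\mathbf X)\ge|\mathbf a|^2/\Lambda,\qquad E((\mathbf a^\top\mathbf Z)^4\mid\mathbf X)\le\Lambda|\mathbf a|^4.$$

(D3) The densities of $X_j$ and $(X_j,X_k)$, $j\ne k$, satisfy $1/\Lambda\le p_j\le\Lambda$ on $[0,1]$ and $p_{jk}\le\Lambda$.

(D4) Each $\alpha_j$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $\Lambda$. The last of these is Hölder with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

(D5) The support of $\mathbf U$ is $[0,1]^d\times\mathcal Z_1\times\cdots\times\mathcal Z_d$ for some sets $\mathcal Z_j\subset\mathbb R$.

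Conditions (D1)–(D4) are versions of the usual conditions with constants that do not depend on $d$. The part of (D5) that concerns $\mathbf Z$ is not assumed by Yang et al., and Theorem 3 shows that it cannot be omitted here. It allows an intercept, discrete regressors and dependent covariates. It requires no uniform lower bound on a joint density.

Under these assumptions the synthetic response
$$Y^G=\frac{\delta\phi(T)}{1-G(T-)}$$
satisfies $E(Y^G\mid\mathbf U)=E(\phi(Y)\mid\mathbf U)$ and $|Y^G|\le\Lambda^2$.

Let $\mathcal P_d$ be the class of laws satisfying (1) and Assumptions A and D. Define
$$\mathcal R(n,d)=\inf\Big\{r>0:\ \text{some estimator }\hat\alpha\text{ has }\sup_{P\in\mathcal P_d}P(|\hat\alpha-\alpha_1(x_0)|>r)\le\gamma\Big\}.$$
With $\ell=\log d$, put
$$\rho=\min\Big\{1,\ \max\big\{(\sqrt\ell/n)^{s/(2s+2)},\ (\ell/n)^{s/(2s+1)}\big\}\Big\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $(s,\Lambda,\gamma)$.

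**Lemma 1.** *For every law in $\mathcal P_d$, $\sum_{j=1}^d\sup_x|\alpha_j(x)|\lesssim1$.*

## 3 Estimation method

### 3.1 A recursion for the weights when $G$ is known

Let $\mathcal H$ be the space of $d$-tuples of functions in $L_2[0,1]$, with inner product $\langle f,g\rangle=\sum_j\int f_jg_j$ and norm $\|\cdot\|$. We use the same symbols for single functions. Write
$$\|f\|_*=\|f\|+\max_j\|f_j\|_\infty,\qquad m_f(\mathbf U)=\sum_jZ_jf_j(X_j).$$
Define the self-adjoint operator $\Sigma$ by $\langle f,\Sigma g\rangle=E(m_fm_g)$, and set
$$\eta=\Lambda^{-2},\quad A=I-\eta\Sigma,\quad a=1-\Lambda^{-4},\quad b=\sqrt a,\quad\vartheta=b^{-1/s}.$$

Let $h=\rho^{1/s}$. Take an interval of length $h$ in $[0,1]$ containing $x_0$. Let $K_h$ be the polynomial on that interval, extended by zero, that represents evaluation at $x_0$ on polynomials of degree less than $s$. Then $|K_h|\lesssim1/h$, and $v_0=(K_h,0,\dots,0)$ satisfies
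$$\|v_0\|^2\lesssim1/h,\qquad|\langle v_0,f\rangle|\lesssim\|f\|_*,\qquad|\langle v_0,\alpha\rangle-\alpha_1(x_0)|\lesssim h^s.\tag{2}$$

If $\Sigma$ were known, we could weight the responses by $m_v$ with $v=\Sigma^{-1}v_0=\eta\sum_{t\ge0}A^tv_0$. We estimate the terms of this series from independent batches of data. Such unbiased estimates of operator powers underlie higher order influence functions (Robins et al. [2008]) and the method of Kong and Valiant [2018]. Here each term must also be restricted to a small set of components.

Let $J=c_0h^{-2}$, where $c_0\le1/2$ is chosen below, and let $M=\lfloor\log J/\log\vartheta\rfloor$. For $1\le t\le M$, let $J_t$ be the power of two in $[J\vartheta^{-t},2J\vartheta^{-t})$. Let $\mathcal V_t$ be the space of piecewise polynomials of degree less than $s$ on $J_t$ equal bins, and let $\pi_t$ be the orthogonal projection onto it. Put $N_t=\lfloor n/(5t^3)\rfloor$, and let $R_t$ be the least odd integer above $8\log(20dt^2/\gamma)$.

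We may assume that $\rho$ is below a small constant, since otherwise the estimator zero has error $\lesssim\rho$. We have $n/\ell\ge\rho^{-2}$, $M\lesssim\log(1/\rho)$ and $R_t\lesssim\ell t$. Hence we may assume that $M\ge1$ and that $N_t\ge R_t$ for all $t\le M$. Also $J\le c_0\rho^{-2}\le 2c_0n$.

If $\mathbb P$ denotes the average over a batch of observations, define
$$D_{t,k}(v)=\sum_e\mathbb P\,[m_v(\mathbf U)Z_ke(X_k)]\,e,$$
where $e$ runs over an orthonormal basis of $\mathcal V_t$. This is unbiased for $\pi_t(\Sigma v)_k$.

Given sets $\{1\}=\mathcal S_0\subset\mathcal S_1\subset\cdots$, a *run* starts at $\hat v_0=v_0$ and uses a new batch at each step to compute
$$\hat v_{t,k}=\{\pi_t\hat v_{t-1,k}-\eta D_{t,k}(\hat v_{t-1})\}\,I(k\in\mathcal S_t).\tag{3}$$
Let $\Pi_t$ apply $\pi_t$ to the components in $\mathcal S_t$ and set the others to zero. For fixed sets, $v_t=E\hat v_t$ satisfies $v_t=\Pi_tAv_{t-1}$.

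The estimator uses a run whose $t$th batch has size $N_t$ and average $\mathbb P_t$:
$$\hat\alpha^G=\eta\sum_{t=1}^M\mathbb P_t\big[m_{\hat v_{t-1}}(\mathbf U)Y^G\big].\tag{4}$$
The effect of the omitted components is measured by
$$\Delta=\sum_{t=1}^M\sum_{k\notin\mathcal S_t}\|u_{t,k}\|\,\|\alpha_k\|,\qquad u_{t,k}=\pi_t(\Sigma v_{t-1})_k.$$

**Lemma 2.** *For every law in $\mathcal P_d$ and fixed sets with $|\mathcal S_M|\le n/J$,*
$$\operatorname{Var}(\hat\alpha^G)\lesssim\frac1{nh},\qquad|E\hat\alpha^G-\alpha_1(x_0)|\lesssim h^s+J^{-s/2}+\Delta.$$

### 3.2 Selection of the components

Put $\sigma_t^2=b^t/(nh)$ and $\lambda_t=c_1t^2\sqrt\ell\,\sigma_t$, where $c_1\ge2$. Given $\mathcal S_0,\dots,\mathcal S_{t-1}$, round $t$ uses $2t$ new batches of size $N_t$.

1. Perform two independent runs of length $t-1$, with outputs $\hat v$ and $\hat v'$.
2. From one further batch, compute $\hat u_k=D_{t,k}(\hat v)$ for every $k\notin\mathcal S_{t-1}$. Put $\nu_k=\max\{\|\hat u_k\|,\sqrt{J_t}\,\sigma_t\}$.
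3. Form $R_t$ groups of size $\lfloor N_t/R_t\rfloor$ from the last batch. Let $W_k$ be the median over the groups of $\langle\hat u_k,D_{t,k}(\hat v')\rangle$.
4. Set $\mathcal S_t=\mathcal S_{t-1}\cup\{k:W_k>2\lambda_t\nu_k\}$. If $|\mathcal S_t|>n/J$, abort and report the estimate zero.

After $M$ rounds, (4) is computed from unused observations. The procedure needs at most $\sum_t(2t+1)N_t\le n$ observations in all.

Step 3 applies the standard median-of-means device in a single estimated direction. The resulting threshold for $\|u_{t,k}\|^2$ is proportional to $\sqrt{J_t\ell}+\ell$, a form familiar from the detection of sparse additive signals (Gayraud and Ingster [2012], Kotekal and Gao [2024]).

**Lemma 3.** *The constants $c_0,c_1$ can be chosen, depending only on $(s,\Lambda,\gamma)$, so that the following holds for every law in $\mathcal P_d$. With probability at least $1-\gamma/2$, the selection does not abort and $\Delta\lesssim\rho$.*

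### 3.3 The estimator when $G$ is unknown

Let $\hat G$ be the Kaplan–Meier estimator of $G$ from the whole sample. Define $\hat\alpha^{\hat G}$ by using $Y^{\hat G}$ in (4).

**Theorem 1.** *There is a constant $K=K(s,\Lambda,\gamma)$ such that, for all $n$ and all $d\ge2$,*
$$\sup_{P\in\mathcal P_d}P\big(|\hat\alpha^{\hat G}-\alpha_1(x_0)|>K\rho\big)\le\gamma.$$

**Remark 1.** The weights in (4), including the selected sets, depend only on the covariates. The other coefficient functions are never estimated. The number of arithmetic operations is polynomial in $n$ and $d$.

## 4 Lower bounds

**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $s$, such that for $d\ge n\ge n_0$ every estimator satisfies*
$$\sup_{P\in\mathcal P_d}P(|\hat\alpha-\alpha_1(x_0)|>c\rho)>1/4.$$
*This remains true if the $Y_i$ are observed without censoring and the class is restricted as follows: $\mathbf X$ is uniform on $[0,1]^d$, $Z_1=1$, $Z_j\in\{-1,1\}$ for $j\ge2$, and all partial derivatives of $E(Z_jZ_k\mid\mathbf X=\mathbf x)$ of order at most $s/2$ are bounded by a constant depending only on $s$.*

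**Corollary 1.** *For $d\ge n\ge n_0$, $\mathcal R(n,d)\asymp\rho$. That is,*
$$\mathcal R(n,d)\asymp\begin{cases}(\sqrt{\log d}/n)^{s/(2s+2)},&\log d\le n^{2/(2s+3)},\\(\log d/n)^{s/(2s+1)},&n^{2/(2s+3)}\le\log d\le n,\\1,&\log d\ge n.\end{cases}$$

**Remark 2.** Condition (C2) of Yang et al. [2013] asks for continuous first partial derivatives of $E(Z_jZ_k\mid\mathbf X=\mathbf x)$. For $s\ge2$, Theorem 2 shows that the rate does not improve when these derivatives are bounded uniformly in $n$ and $d$.

**Remark 3.** Suppose that the whole law of $\mathbf U$ is known. By (2), Lemma A.1 and (10) below, the sample mean of $m_{\Sigma^{-1}v_0}Y^{\hat G}$ has error $O_p(h^s+(nh)^{-1/2})$ for any $h$ and any $d$. The one-dimensional rate is then attainable. The loss in Theorem 2 is therefore due to the unknown law of $\mathbf Z$ given $\mathbf X$.

The last result shows the role of the support condition. It is analogous to the impossibility results of Bradic et al. [2022] for dense linear regression.

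**Theorem 3.** *Suppose that (D5) is removed from the definition of $\mathcal P_d$. There are absolute constants $c,K>0$ such that $\mathcal R(n,d)\ge c$ whenever $d\ge Kn^2$. This holds even if $\mathbf X$ is uniform on $[0,1]^d$.*

## 5 Discussion

The two-dimensional exponent has a simple origin. Lemma 1 permits $k$ coefficients of height $1/k$, and each of them can oscillate on $J=k^{1/s}$ bins. Together they can confound a change of size $k^{-1/2}$ in $\alpha_1$ on a window of width $h=k^{-1/(2s)}$. The $nh$ observations in that window cannot locate these coefficients if $nh/k$ is small compared with $\sqrt{J\ell}+\ell$. Since $\sqrt J=1/h$, the first of these terms leads to the effective sample size $nh^2$ of a bivariate smoother.

The upper bound holds for every $d$, but we claim sharpness only for $d\ge n$. For fixed $d$, smooth backfitting is faster. Our estimator uses $s$ and $\Lambda$, and its constants have not been tuned for practical use. Adaptation to unknown smoothness is not addressed.

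## Appendix

We first record three lemmas on the recursion. Until $c_0$ is fixed in the proof of Lemma 3, no implicit constant depends on it.

**Lemma A.1.** *For $f,g\in\mathcal H$:*

*(i) $\Lambda^{-2}\|f\|^2\le\langle f,\Sigma f\rangle\le\Lambda^2\|f\|^2$, and hence $\|Af\|\le a\|f\|$;*

*(ii) $|(Af)_j(x)|\le a|f_j(x)|+\|f\|$ for almost every $x$;*

*(iii) $E(m_f^2m_g^2)\le\Lambda^2\big(\|f\|^2\|g\|^2+\sum_j\int f_j^2g_j^2\big)$.*

*Proof.* Condition on $\mathbf X$. By (D2), $E((\mathbf a^\top\mathbf Z)^2\mid\mathbf X)$ lies between $|\mathbf a|^2/\Lambda$ and $\Lambda^{1/2}|\mathbf a|^2$. With (D3), this gives (i). The Cauchy–Schwarz inequality gives
$$E(m_f^2m_g^2\mid\mathbf X)\le\Lambda\sum_{j,k}f_j(X_j)^2g_k(X_k)^2,$$
and (iii) follows from (D3).

For (ii), write
$$(\Sigma f)_j(x)=p_j(x)E(Z_j^2\mid X_j=x)f_j(x)+p_j(x)E\Big(Z_j\sum_{k\ne j}Z_kf_k(X_k)\Bigm|X_j=x\Big).$$
The multiplier of $f_j(x)$ lies in $[\Lambda^{-2},\Lambda^2]$. The absolute value of the second term is at most
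$$\Lambda^{1/2}p_j(x)^{1/2}\Big(\sum_{k\ne j}\int f_k(y)^2p_{jk}(x,y)\,dy\Big)^{1/2}\le\Lambda^{3/2}\|f\|.\qquad\square$$

In particular, $A$ and $\Sigma$ are bounded for $\|\cdot\|_*$. We also need the following consequence of (i) and (ii). If the components of $f$ in a set $\mathcal S$ vanish, and $(\Sigma f)_{\mathcal S}$ denotes $\Sigma f$ with the components outside $\mathcal S$ set to zero, then
$$\|(\Sigma f)_{\mathcal S}\|_*\lesssim\|f\|.\tag{5}$$

Put $\Pi_0=I$ and $B_{r,t}=\Pi_rA\Pi_{r+1}\cdots A\Pi_t$ for $0\le r\le t\le M$, with $B_{t,t}=\Pi_t$.

**Lemma A.2.** *For any choice of the sets, $\|B_{r,t}f\|_*\lesssim b^{t-r}\|f\|_*$. Consequently,*
$$|\langle v_t,f\rangle|\lesssim b^t\|f\|_*,\qquad\sum_{k\notin\mathcal S_{t-1}}\|u_{t,k}\|^2\lesssim b^{2t}.\tag{6}$$

*Proof.* Lemma A.1(i) gives $\|B_{r,t}f\|\le a^{t-r}\|f\|$. For $r\ge1$, let $y_r$ be the largest $L_2$ norm of a component of $B_{r,t}f$ on one of the $J_r$ bins. The projection $\pi_r$ contracts the norm on each such bin, and each such bin lies inside one of the $J_{r+1}$ bins. Lemma A.1(ii) therefore gives
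$$y_r\le ay_{r+1}+J_t^{-1/2}a^{t-r-1}\|f\|\quad(r<t),\qquad y_t\le J_t^{-1/2}\|f\|_*.$$
Thus $y_r\lesssim(1+t-r)a^{t-r}J_t^{-1/2}\|f\|_*$.

By equivalence of norms on polynomials, every component of $B_{r,t}f$ has supremum $\lesssim J_r^{1/2}y_r$. Since $J_r/J_t\le2\vartheta^{t-r}$ and $a\vartheta^{1/2}\le b^{3/2}$, the first claim follows for $r\ge1$. The case $r=0$ follows from the boundedness of $A$.

The first part of (6) follows from $\langle v_t,f\rangle=\langle v_0,B_{0,t}f\rangle$ and (2). If $f$ vanishes on $\mathcal S_{t-1}$, then (5) gives
$$|\langle\Sigma v_{t-1},f\rangle|=|\langle v_{t-1},(\Sigma f)_{\mathcal S_{t-1}}\rangle|\lesssim b^t\|f\|.$$
The second part follows by duality. $\square$

**Lemma A.3.** *Let $1\le t\le M$ and fix sets with $|\mathcal S_{t-1}|\le n/J$. For a run of length $t-1$ whose batches all have size at least $N_t$,*
$$E\|\hat v_{t-1}\|^2\lesssim N_t\sigma_t^2,\qquad\operatorname{Var}\langle\hat v_{t-1},f\rangle\lesssim\sigma_t^2\|f\|_*^2,\qquad E\|\hat v_{t-1}-v_{t-1}\|^2\lesssim|\mathcal S_{t-1}|J_t\sigma_t^2.$$

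*Proof.* Write (3) as $\hat v_r=\Pi_rA\hat v_{r-1}+\xi_r$. The $\xi_r$ are martingale differences in the range of $\Pi_r$. An orthonormal basis of $\mathcal V_r$ satisfies $\sum_ee(x)^2\lesssim J_r$, and $E(m_v^2Z_k^2)\lesssim\|v\|^2$ by (D2) and (D3). Hence
$$E(\|\xi_r\|^2\mid\hat v_{r-1})\lesssim\frac{|\mathcal S_r|J_r}{N_t}\|\hat v_{r-1}\|^2\lesssim t^3\vartheta^{-r}\|\hat v_{r-1}\|^2.\tag{7}$$
It follows that $E\|\hat v_r\|^2\lesssim\Gamma_ta^{2r}/h$ for $r<t$, where, for a constant $K$,
$$\Gamma_t=\prod_{r\ge1}(1+Kt^3\vartheta^{-r})=\exp\{O(\log^2(2t))\}.$$
In particular $t^4\Gamma_tb^t\lesssim1$. This proves the first bound.

Next, $\langle\hat v_{t-1}-v_{t-1},f\rangle=\sum_{1\le r<t}\langle\xi_r,B_{r,t-1}f\rangle$, and the summands are orthogonal. By Lemmas A.1(iii) and A.2, the variance is
$$\lesssim\sum_{1\le r<t}N_t^{-1}E\|\hat v_{r-1}\|^2\,b^{2(t-r)}\|f\|_*^2\lesssim\frac{t^4\Gamma_tb^{2t}}{nh}\|f\|_*^2.$$
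This proves the second bound. Finally, orthogonality and the first inequality in (7) give
$$E\|\hat v_{t-1}-v_{t-1}\|^2\le\sum_{1\le r<t}a^{2(t-1-r)}E\|\xi_r\|^2\lesssim|\mathcal S_{t-1}|J\,\frac{t^4\Gamma_tb^{4t}}{nh}.$$
The third bound follows because $J\le J_tb^{-t}$. $\square$

**Proof of Lemma 1.** The function $m_\alpha$ is continuous, so $|m_\alpha|\le\Lambda$ on the whole support. Take any $x_j\in[0,1]$ and $z_j,z_j'\in\mathcal Z_j$. Interchange $z_j$ and $z_j'$ where necessary, so that $(z_j-z_j')\alpha_j(x_j)\ge0$ for all $j$. By (D5),
$$\sum_j|z_j-z_j'|\,|\alpha_j(x_j)|=m_\alpha(\mathbf x,\mathbf z)-m_\alpha(\mathbf x,\mathbf z')\le2\Lambda.$$
Thus $\sum_jw_j\|\alpha_j\|_\infty\le2\Lambda$, where $w_j$ is the diameter of $\mathcal Z_j$.

For $j\ne k$, choose a unit vector $(a_j,a_k)$ orthogonal to some point of $\mathcal Z_j\times\mathcal Z_k$. Then
$$1/\Lambda\le E(a_jZ_j+a_kZ_k)^2\le w_j^2+w_k^2.$$
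So $w_j^2\ge1/(2\Lambda)$ for all but at most one $j$. The exceptional coefficient is bounded by (D4). $\square$

**Proof of Lemma 2.** Lemma 1 gives $\|\alpha\|_*\lesssim1$. Given $\hat v_{t-1}$, the $t$th average in (4) has mean $\langle\hat v_{t-1},\Sigma\alpha\rangle$ and variance $\lesssim\|\hat v_{t-1}\|^2/N_t$. By Lemma A.3, its unconditional standard deviation is $\lesssim\sigma_t$. Summing over $t$ proves the variance bound.

Since $\eta\Sigma v_{t-1}=v_{t-1}-v_t-(I-\Pi_t)Av_{t-1}$, we have
$$E\hat\alpha^G=\langle v_0,\alpha\rangle-\langle v_M,\alpha\rangle-\sum_{t=1}^M\langle Av_{t-1},(I-\Pi_t)\alpha\rangle.\tag{8}$$
The first term is handled by (2). The second is $\lesssim b^M\lesssim J^{-s}$ in absolute value, by (6).

Split $(I-\Pi_t)\alpha$ into $\alpha-\pi_t\alpha$, with $\pi_t$ acting on every component, and the components of $\pi_t\alpha$ outside $\mathcal S_t$. By (D4), $\|\alpha_j-\pi_t\alpha_j\|_\infty\lesssim J_t^{-s}$. Lemma 1 then gives
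$$\|\alpha-\pi_t\alpha\|^2\lesssim J_t^{-s}\sum_j\|\alpha_j\|\lesssim J_t^{-s}.$$
By (6), the first parts contribute to (8) at most a constant times
$$\sum_tb^tJ_t^{-s/2}\le J^{-s/2}\sum_tb^{t/2}.$$
For $k\notin\mathcal S_t$ we have $(Av_{t-1})_k=-\eta(\Sigma v_{t-1})_k$. So the second parts contribute at most $\eta\Delta$. $\square$

**Proof of Lemma 3.** We first study round $t$ conditionally on the earlier rounds. For $k\notin\mathcal S_{t-1}$, write
$$u_k=u_{t,k},\qquad u_k'=\pi_t(\Sigma\hat v')_k,\qquad\omega_k=E\|u_k'-u_k\|^2.$$
The vectors $\hat u_k$ and $u_k'$ are independent, and both have mean $u_k$.

*Moments.* Place $f\in\mathcal V_t$ in component $k$. By (5) and Lemma A.3, $\operatorname{Var}\langle u_k',f\rangle\lesssim\sigma_t^2\|f\|^2$. Since $\hat v$ has no $k$th component, Lemma A.1(iii) gives
$$\operatorname{Var}(\langle\hat u_k,f\rangle\mid\hat v)\lesssim\|\hat v\|^2\|f\|^2/N_t.$$
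The conditional mean of $\hat u_k$ has the same law as $u_k'$, so also $\operatorname{Var}\langle\hat u_k,f\rangle\lesssim\sigma_t^2\|f\|^2$. These covariance bounds and the third bound of Lemma A.3 yield
$$\begin{gathered}E\langle\hat u_k,u_k'\rangle=\|u_k\|^2,\qquad\operatorname{Var}\langle\hat u_k,u_k'\rangle\lesssim\sigma_t^2(\|u_k\|^2+\omega_k),\\E\nu_k^2\lesssim\|u_k\|^2+J_t\sigma_t^2,\qquad\omega_k\lesssim J_t\sigma_t^2,\qquad\sum_k\omega_k\lesssim|\mathcal S_{t-1}|J_t\sigma_t^2.\end{gathered}\tag{9}$$

*The medians.* Given $\hat u_k$ and $\hat v'$, the group statistics in step 3 are independent. They have mean $\langle\hat u_k,u_k'\rangle$ and variance $\lesssim R_t\|\hat u_k\|^2\|\hat v'\|^2/N_t$. By the inequalities of Chebyshev and Hoeffding, their median is within two standard deviations of the mean, except with probability at most $e^{-R_t/8}\le\gamma/(20dt^2)$. By Markov's inequality, $\|\hat v'\|^2/N_t\lesssim t^2\sigma_t^2$ except with probability $\gamma/(20t^2)$.

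Since $R_t\lesssim\ell t$, we can fix $c_1$ so that the event
$$\mathcal G_t=\{|W_k-\langle\hat u_k,u_k'\rangle|\le\lambda_t\nu_k\text{ for all }k\notin\mathcal S_{t-1}\}$$
fails with probability at most $\gamma/(10t^2)$. The probability of a failure in some executed round is at most $\gamma/6$.

*The number selected.* Put $\theta_t=\lambda_t\sqrt{J_t}\,\sigma_t$, so that $\theta_t\ge t^2\sqrt{J_t}\,\sigma_t^2$. On $\mathcal G_t$, selection of $k$ implies $\langle\hat u_k,u_k'\rangle>\theta_t$. We have
$$P(\langle\hat u_k,u_k'\rangle>\theta_t)\lesssim\frac{\|u_k\|^2}{\theta_t}+\frac{\sigma_t^2\omega_k}{\theta_t^2}.$$
This is trivial if $\|u_k\|^2\ge\theta_t/2$, and otherwise follows from (9) and Chebyshev's inequality. Summing over $k$ and using (6) and (9),
$$E\big(|\mathcal S_t\setminus\mathcal S_{t-1}|\,I(\mathcal G_t)\big)\lesssim b^{t/2}\frac{nh}{\sqrt J}+\frac{|\mathcal S_{t-1}|}{t^4}.$$

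Keep the sets constant after an abort. Let $\Xi_t$ equal $|\mathcal S_t|$ if $\mathcal G_r$ holds in every executed round $r\le t$, and zero otherwise. Both $b^{t/2}$ and $t^{-4}$ are summable, so iterating the last display gives, unconditionally, $E\Xi_M\lesssim1+nh/\sqrt J$. Therefore
$$P(\Xi_M>n/J)\lesssim J/n+h\sqrt J\lesssim\sqrt{c_0}.$$
Fix $c_0$ so that this probability is at most $\gamma/6$.

*The components missed.* Condition again on the earlier rounds. On $\mathcal G_t$, an unselected $k$ satisfies $\langle\hat u_k,u_k'\rangle\le3\lambda_t\nu_k$. Put $x=\|u_k\|$ and $\epsilon_t^2=\lambda_t^2+\theta_t$. For $x>0$, (9) gives
$$P(k\notin\mathcal S_t,\mathcal G_t)\le P\big(\langle\hat u_k,u_k'\rangle\le x^2/2\big)+P\big(3\lambda_t\nu_k\ge x^2/2\big)\lesssim\frac{\epsilon_t^2}{x^2}+\frac{\epsilon_t^4}{x^4}.$$
Hence $\|u_k\|P(k\notin\mathcal S_t,\mathcal G_t)\lesssim\epsilon_t$ for every $k$. By the definitions of $h$ and $\rho$,
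$$\epsilon_t^2\lesssim t^4b^t\Big(\frac{\ell}{nh}+\frac{\sqrt\ell}{nh^2}\Big)\le2t^4b^t\rho^2.$$

Let $\mathcal G$ be the event that the selection does not abort and all the $\mathcal G_t$ hold. By Lemma 1,
$$E(\Delta I(\mathcal G))\lesssim\sum_t\epsilon_t\sum_k\|\alpha_k\|\lesssim\rho.$$
Since $P(\mathcal G)\ge1-\gamma/3$, Markov's inequality at level $\gamma/6$ completes the proof. $\square$

**Proof of Theorem 1.** The final run is independent of the selection, and $h^s+J^{-s/2}+(nh)^{-1/2}\lesssim\rho$. By Lemmas 2 and 3, with probability at least $1-3\gamma/4$ there is no abort and $|\hat\alpha^G-\alpha_1(x_0)|\lesssim\rho$.

Let $F$ be the distribution function of $Y$. By (A1) and (D1), $Y$ and $C$ are independent and almost surely distinct. The inequality of Bitouzé et al. [1999], with the roles of the two variables interchanged, states that for an absolute constant $K_0$ and all $x>0$,
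$$P\Big(\sqrt n\sup_y(1-F(y))|\hat G(y)-G(y)|>x\Big)\le2.5\exp(-2x^2+K_0x).$$
Both $1-F(\tau_0)$ and $1-G(\tau_0)$ are at least $1/\Lambda$. Also $n$ is large, because $\rho$ is small. So with probability at least $1-\gamma/8$,
$$\max_i|Y_i^{\hat G}-Y_i^G|\lesssim n^{-1/2}.\tag{10}$$
Given sets of size at most $n/J$, Lemma A.3 yields $E\sum_t\mathbb P_t|m_{\hat v_{t-1}}|\lesssim h^{-1/2}$. The sum is thus $\lesssim h^{-1/2}$ except with probability $\gamma/8$. On these events, $|\hat\alpha^{\hat G}-\hat\alpha^G|\lesssim(nh)^{-1/2}\lesssim\rho$. $\square$

**Proof of Theorem 2.** We perturb the covariate law and the regression function with common random signs, as in Robins et al. [2009] and Kennedy et al. [2024]. The positions of the perturbations are hidden, as in Cai and Guo [2017]. The covariates may reveal that a perturbation is present. We therefore compare two mixtures with the same covariate law, using the overlap of two posterior draws, a device from the study of planted models.

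The symbols $k,J,h,\xi,\omega,\theta$ and $\nu$ are redefined in this proof. Its implicit constants depend only on $s$.

*Step 1: the laws.* Take $n_0\ge3$, so that $\ell\ge1$. For a large constant $c_2\ge1$, put
$$k=\lceil c_2\rho^{-2}\rceil,\qquad J=\lfloor k^{1/s}\rfloor,\qquad h=k^{-1/(2s)},\qquad w=\lfloor(d-1)/k\rfloor.$$
Then $k\le2c_2n^{s/(s+1)}$. For large $n_0$, we have $w\ge1$ and $w\ge d/(4k)$.

Under a reference law $\mu$, let $\mathbf X$ be uniform and $Z_1=1$. Let $Z_2,\dots,Z_d,\xi$ be independent fair signs, independent of $\mathbf X$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le\chi(0)=1/4$. Write
$$\chi_h=\chi((X_1-x_0)/h),\qquad\psi_\varepsilon(x)=\sum_{l=1}^J\varepsilon_l\psi(Jx-l+1),\quad\varepsilon\in\{-1,1\}^J.$$

Choose $k$ disjoint groups of $w$ indices in $\{2,\dots,d\}$. Independently for each group $r$, draw a uniform index $j_r$ from it and a uniform sign vector $\varepsilon_r$. Call the collection $\omega$, and put
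$$\zeta_r=k^{-1/2}\psi_{\varepsilon_r}(X_{j_r}),\qquad S=S_\omega=\sum_{r=1}^kZ_{j_r}\zeta_r.$$
Under $\mu$, the law of $S$ is symmetric and does not depend on $\omega$. Moreover,
$$\beta:=E_\mu(S\sin S)=kE(\zeta_1\sin\zeta_1)(E\cos\zeta_1)^{k-1}\in\Big[\frac{\sin1}{2}\int\psi^2,\ 1\Big].$$

Let $\theta=\kappa k^{-1/2}$ with $0<\kappa\le1/8$. Define densities with respect to $\mu$ by
$$q_\omega=1+\chi_h\sin S,\qquad L_\omega=q_\omega\{1+\theta\xi(S-\beta\chi_h)\}.$$
Here $3/4\le q_\omega\le5/4$ and $|\theta(S-\beta\chi_h)|\le1/4$. Put $Y=y_0$ if $\xi=1$ and $Y=\tau_0+1$ otherwise, so that $\phi(Y)=(1+\xi)/2$. Let $C$ be independent of $(Y,\mathbf U)$, with any fixed continuous $G$ such that $G(\tau_0)\le1/2$.

Under $q_\omega$, model (1) holds with $\alpha_1=1/2$ and all other coefficients zero. Under $L_\omega$, it holds with
$$\alpha_1(x)=\frac12-\frac{\theta\beta}2\chi\Big(\frac{x-x_0}h\Big),\qquad\alpha_{j_r}=\frac{\kappa}{2k}\psi_{\varepsilon_r},$$
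and the remaining coefficients zero. Since $\theta h^{-s}=\kappa$ and $J^s\le k$, (D4) holds for small $\kappa$. By symmetry of the signs, $\mathbf X$ is uniform under both laws. The bounds on $q_\omega$ and the inequality $E_\mu(\mathbf a^\top\mathbf Z)^4\le3|\mathbf a|^4$ give (D2). The other assumptions are immediate.

The only off-diagonal entries of $E(\mathbf Z\mathbf Z^\top\mid\mathbf X)$ that can be nonzero are
$$E(Z_1Z_{j_r}\mid\mathbf X)=\chi_h\sin\zeta_r\prod_{r'\ne r}\cos\zeta_{r'}.$$
Each variable occurs in one factor. A partial derivative of order $p$ is therefore $O(k^{-1/2}\max(J,1/h)^p)$, which is bounded for $p\le s/2$. So all these laws belong to the restricted class of the theorem.

*Step 2: a covariance bound.* For two parameters $\omega,\omega'$, let $\nu$ be the number of groups with $j_r=j_r'$, and put
$$Q=\frac1{kJ}\sum_{r:j_r=j_r'}\varepsilon_r^\top\varepsilon_r',\qquad V=|Q|+\frac{\nu}{k^2}.$$
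Suppose that $H$ and its first four derivatives are bounded by a constant times $1+|y|$. We claim that
$$|\operatorname{Cov}_\mu(H(S_\omega),H(S_{\omega'}))|\lesssim V.\tag{11}$$

The shared indices contribute $\nu$ independent symmetric pairs to $(S_\omega,S_{\omega'})$, with entries bounded by $k^{-1/2}$. The two remaining sums are independent of each other and of these pairs. Replace the pairs one at a time by centred Gaussian pairs with the same covariance, as in Lindeberg's method. Moments up to order three agree, and all partial sums have bounded moments of each order. By Taylor's formula, each replacement changes the covariance in (11) by $O(k^{-2})$.

After the replacements, the two Gaussian sums have covariance $Q\int\psi^2$. Move this covariance linearly to zero, keeping the variances fixed. By Gaussian integration by parts, the derivative of the expected product with respect to the covariance is the expected product of the two values of $H'$, which is bounded. At covariance zero the two arguments are independent. This proves (11).

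For $0\le u\le1/4$, let $H_u(y)=(1+u\sin y)(y-\beta u)$. The choice of $\beta$ gives $E_\mu H_u(S)=0$, and $L_\omega=q_\omega+\theta\xi H_{\chi_h}(S_\omega)$. Apply (11) to $H_u$ and to $\sin$, conditionally on $X_1$. Since $E_\mu\chi_h^2\le h$ and $\theta^2\le h$, we obtain
$$\Big|\int H_{\chi_h}(S_\omega)H_{\chi_h}(S_{\omega'})\,d\mu\Big|\lesssim V,\qquad\int L_\omega L_{\omega'}\,d\mu\le1+c_3hV,\tag{12}$$
where $c_3\ge1$ does not depend on $c_2$ or $\kappa$.

*Step 3: reduction to the posterior overlap.* Let $P_0$ and $P_1$ be the mixtures over $\omega$ of the $n$-sample laws of $O=(\mathbf U,\xi)$ under $q_\omega$ and $L_\omega$. They give the same law to $(\mathbf U_1,\dots,\mathbf U_n)$. Under $P_0$, the $\xi_i$ are independent fair signs given the covariates.

A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. The chain rule, Jensen's inequality and exchangeability therefore give
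$$\mathrm{KL}(P_1\|P_0)\le nE_1\big\{E_1(\xi_n\mid\mathbf U_n,O_1,\dots,O_{n-1})\big\}^2.$$
Let $\bar q$ and $\bar H$ be the posterior averages of $q_\omega$ and $H_{\chi_h}(S_\omega)$ given $O_1,\dots,O_{n-1}$. The inner conditional mean is $\theta\bar H(\mathbf U_n)/\bar q(\mathbf U_n)$, and $\mathbf U_n$ has conditional density $\bar q\ge3/4$. By (12),
$$\mathrm{KL}(P_1\|P_0)\le\frac43n\theta^2E_1\int\bar H^2d\mu\lesssim n\theta^2E_1V,\tag{13}$$
where $V$ is now evaluated at two conditionally independent posterior draws.

Let $\mathcal L$ be the mixture density of the first $n-1$ observations. Relative to $\mu^{n-1}$ and two independent copies of the prior, these observations and the two draws have joint density $\prod_{i<n}L_\omega(O_i)L_{\omega'}(O_i)/\mathcal L$. Put $\lambda=c_3nh$, and let $E_\otimes$ denote expectation over independent prior draws. Since $E_1\log\mathcal L\ge0$, Jensen's inequality and (12) give
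$$\lambda E_1V\le\log E_1(\mathcal Le^{\lambda V})=\log E_\otimes\Big[e^{\lambda V}\Big(\int L_\omega L_{\omega'}d\mu\Big)^{n-1}\Big]\le\log E_\otimes e^{2\lambda V}.\tag{14}$$

*Step 4: the prior overlap.* Put $y=2\lambda/k=2c_3nk^{-1-1/(2s)}$. Under $E_\otimes$, each group is shared independently with probability $1/w$. Using $e^{|x|}\le e^x+e^{-x}$, we get
$$E_\otimes e^{2\lambda V}\le2\big\{1+w^{-1}e^{y/k}\cosh^J(y/J)\big\}^k.$$

By the definitions of $\rho$ and $k$, either $k^{1+1/s}\ge c_2n/\sqrt\ell$ or $k^{1+1/(2s)}\ge c_2n/\ell$. We can thus fix $c_2$ so large that
$$y\le\frac{\max\{\sqrt{J\ell},\ell\}}{4s+4}.$$
Since $J\le k$, we have $y/k\le\ell/(4s+4)$. Also
$$J\log\cosh(y/J)\le\min\{y,y^2/J\}\le\frac{\ell}{4s+4}.$$
Hence $\log E_\otimes e^{2\lambda V}\le\log2+kd^{1/(2s+2)}/w$. Combining this with (13) and (14),
$$\mathrm{KL}(P_1\|P_0)\lesssim\kappa^2\Big(\frac1{kh}+\frac{d^{1/(2s+2)}}{wh}\Big)\lesssim\kappa^2\Big(1+\frac{k^{(2s+1)/(2s)}}{d^{(2s+1)/(2s+2)}}\Big)\lesssim\kappa^2.$$
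The last step uses $k\lesssim n^{s/(s+1)}$ and $d\ge n$.

Fix $\kappa$ so small that, by Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is below $1/2$. Every test between them then has an error probability above $1/4$. The value $\alpha_1(x_0)$ is constant within each mixture, and the two values differ by $\theta\beta/8\gtrsim\rho$. This proves the bound for uncensored data. The censored sample is a function of these data and the independent $C_i$, so the bound holds for it too. $\square$

**Proof of Theorem 3.** Use $\mu$, $Y$ and $C$ from the preceding proof, with $k=d-1$, $w=J=1$ and $\psi\equiv1$ on $[0,1]$. Then $S=k^{-1/2}\sum_{j\ge2}\varepsilon_jZ_j$. The proof of (11) used only the bound $|\psi|\le1$, so (11) holds with $V=|Q|+1/k$.

Take an even smooth $g$ with $0\le g\le1$, equal to one on $[-4,4]$ and to zero outside $[-5,5]$. Define
$$q=\frac{g(S)(1+S/20)}{E_\mu g(S)},\qquad\beta=E_\mu(qS),\qquad L_\omega=q\Big\{1+\frac{\xi(S-\beta)}{24}\Big\}.$$
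Since $\mu(|S|>4)\le1/16$, we have $q\le4/3$. By the Cauchy–Schwarz inequality,
$$E_\mu\{g(S)(\mathbf a^\top\mathbf Z)^2\}\ge(1-\sqrt3/4)|\mathbf a|^2.$$
These bounds give (D2), and also $1/40\le\beta\le1$.

Under $L_\omega$, $\mathbf X$ is uniform and (1) holds with the constant coefficients $\alpha_1=1/2-\beta/48$ and $\alpha_j=\varepsilon_j/(48\sqrt k)$. All assumptions other than (D5) hold. They also hold under $\mu$, where $\alpha_1=1/2$.

Since $E_\mu q=1$ and $E_\mu\{q(S-\beta)\}=0$, (11) gives $\int L_\omega L_{\omega'}d\mu\le1+K_1V$ for an absolute constant $K_1$. The chi-square divergence of the $n$-sample mixture from $\mu^n$ is therefore at most
$$E_\otimes\exp\{K_1n(|Q|+1/k)\}-1.$$
Here $Q$ is an average of $k$ independent fair signs, so this bound tends to zero as $k/n^2\to\infty$. For $d\ge Kn^2$ with $K$ large, the total variation distance is below $1/2$. The testing argument above completes the proof. $\square$

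## References

D. Bitouzé, B. Laurent, and P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 35, 1999.

J. Bradic, J. Fan, and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics*, 50, 2022.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, 45, 2017.

B. Ferrere, F. Gamboa, and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

G. Gayraud and Y. Ingster. Detection of sparse additive functions. *Electronic Journal of Statistics*, 6, 2012.

K. Gregory, E. Mammen, and M. Wahl. Statistical inference in sparse high-dimensional additive models. *The Annals of Statistics*, 49, 2021.

Z. Guo and C.-H. Zhang. Local inference in additive models with decorrelated local linear estimator. arXiv:1907.12732, 2019.

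A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2014.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52, 2024.

V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *The Annals of Statistics*, 38, 2010.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31, 2018.

S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. *IEEE Transactions on Information Theory*, 70, 2024.

H. Koul, V. Susarla, and J. Van Ryzin. Regression analysis with randomly right-censored data. *The Annals of Statistics*, 9, 1981.

Y. K. Lee, E. Mammen, and B. U. Park. Projection-type estimation for varying coefficient regression models. *Bernoulli*, 18, 2012.

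E. Mammen, O. Linton, and J. Nielsen. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics*, 27, 1999.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research*, 13, 2012.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *The Annals of Statistics*, 47, 2019.

M. Wahl. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088, 2014.

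S. J. Yang, A. El Ghouch, and I. Van Keilegom. Varying coefficient models having different smoothing variables with randomly censored data. ISBA Discussion Paper 2013/34, Université catholique de Louvain, 2013.

M. Yuan and D.-X. Zhou. Minimax optimal rates of estimation in high dimensional additive models. *The Annals of Statistics*, 44, 2016.
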